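# SMALLEST BRANCH-AND-BOUND TREES WITH FLOW AND SEMIDEFINITE BOUNDS FOR THE RANDOM QUADRATIC KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

The usual test problems for the quadratic knapsack problem are studied. Profits are independent draws from a bounded, non-negative, non-constant distribution. Weights are uniform on $\{1,\ldots,R\}$, with $R$ fixed. The capacity is a fixed fraction of the total weight, finitely many fractions being excluded. It is shown that, with probability tending to 1, every branch-and-bound tree based on the network flow bound has $2^{\Omega(n)}$ leaves, whatever the branching rule in the original variables. The same holds for the much stronger bound which combines the semidefinite relaxation with $n^{1/30}$ Sherali-Adams levels. For large $R$ and typical capacities, the logarithm of the smallest tree size with this stronger bound is $n/R^2$ up to powers of $\log R$. An algorithm attaining this size is presented.

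## 1. INTRODUCTION.

The *quadratic knapsack problem* of Gallo, Hammer and Simeone ([11]) is:

$$\text{Maximize } f(x)=\sum_{i\le j}c_{ij}x_ix_j\quad\text{subject to}\quad\sum_{j=1}^n a_jx_j\le b,\quad x\in\{0,1\}^n. \tag{1}$$

Let $f^*$ denote its optimal value. Chaillou, Hansen and Mahieu ([4]) compute its best Lagrangean bound by maximum flows. They test the resulting algorithm on random problems with profits up to 100 and weights up to 50, and observe precise bounds and small trees. Much of the later computational work uses the same generator, with integer coefficients. Schauer ([17]) proved that a simple heuristic is asymptotically optimal on such problems, and questioned their use as tests, to some extent also for exact methods. We show that *proving* optimality with any of the usual bounds takes an exponential number of nodes.

**The random problem.** The $c_{ij}$ are independent draws from a fixed bounded non-negative distribution, with mean $\mu$ and standard deviation $\omega>0$. An atom at 0 is allowed, so every fixed density is included. The $a_j$ are uniform on $\{1,\ldots,R\}$, independently of each other and of the profits. The capacity depends only on the weights, and $b/\sum a_j\to\beta\in(0,1)$. We exclude the values $\beta=j(j+1)/(R(R+1))$, and define an integer $t\in\{1,\ldots,R\}$ and $\alpha\in(0,1)$ by

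$$\beta R(R+1)/2=t(t-1)/2+\alpha t .$$

Thus packing the lightest items first takes all items of weight below $t$ and about a fraction $\alpha$ of those of weight $t$. Both $R$ and $\beta$ are fixed, and "whp" means with probability tending to 1 as $n\to\infty$.

**The bounds.** For a set $F$ of feasible solutions let

$$B_0(F)=\max_{y\in\operatorname{conv}F}\ \sum_{i\le j}c_{ij}\min(y_i,y_j).$$

The sum is the average of $f$ over the threshold vectors $x^\tau$ of $y$, where $x_i^\tau=1$ iff $y_i>\tau$ and $\tau$ is uniform on $(0,1)$. These vectors have mean $y$. Hence the network flow bound of a subproblem with feasible set $F$ is at least $B_0(F)$.

A *literal* is $x_i$ or $1-x_i$. A *pseudo-solution of level* $r\ge1$ is a linear functional $\tilde E$ on polynomials of degree at most $r+1$ (with $x_i^2=x_i$) such that $\tilde E1=1$ and, for some integer $k'$:

- (P1) $\tilde E[g^2]\ge0$ for every affine $g$;
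- (P2) $\tilde E[Jg]\ge0$ for every product $J$ of at most $r$ literals and every affine $g$ which is non-negative on all feasible solutions with exactly $k'$ items.

Let $B_r(F)$ be the supremum of $\tilde Ef$ over the pseudo-solutions of level $r$ whose mean $\tilde Ex$ lies in $\operatorname{conv}F$. Then $B_0\ge B_1\ge B_2\ge\cdots$.

Condition (P2) is the construction of Sherali and Adams ([18]), applied to *all* valid inequalities of the knapsack polytope and to a cardinality equation. Suppose $f$ is split into terms which become affine once $r$ variables are fixed, and each term is maximized separately over a subproblem obtained by fixing variables. By (P2) the result is at least $B_r$. This covers the upper planes of [11], the bound of [3], and the decomposition of [1] with clusters of size at most $r$. The basic semidefinite relaxations of [14] are also covered, even with all valid inequalities on $r+1$ items added.

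Let $S_r$ be the least number of sets $F$ with $B_r(F)\le f^*$ which cover the feasible solutions. A branch-and-bound tree using a bound no stronger than $B_r$ has at least $S_r$ leaves, a successful variable-fixing test counting as a leaf. Since the sets $F$ are arbitrary, any disjunctions and valid cuts in the variables $x$ are permitted.

**Theorem.** *For the random problem above, the following hold whp.*

(a) $S_0\ge\exp\big((\operatorname{Ent}(\alpha)-o(1))\,n/R\big)$, *where* $\operatorname{Ent}(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

(b) $S_r\ge e^{\kappa n}$ *for all $r\le n^{1/30}$, where $\kappa>0$ depends only on $R$, $\beta$ and the profit distribution.*

(c) *Let $\varepsilon>0$. There are positive $\kappa_1,\kappa_2,R_0$, depending only on $\varepsilon$ and the profit distribution, such that if $R\ge R_0$, $\beta\ge\varepsilon$ and $\varepsilon\le\alpha\le1-\varepsilon$, then for $1\le r\le n^{1/30}$*

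$$\kappa_1\frac{n}{R^2\log R}\ \le\ \log S_r\ \le\ \kappa_2\frac{n\log^3R}{R^2}.$$

*The lower bounds remain true if the sets need only satisfy $B_r(F)\le f^*+o(n^{3/2})$.*

For random *linear* 0-1 programs with a fixed number of constraints, Dey, Dubey and Molinaro ([8]) obtain polynomial trees. Exponential trees are known for specially designed families ([6], [9]). The closest results concern the Sherrington-Kirkpatrick model without linear term. There the semidefinite bound asymptotically equals the eigenvalue bound (Montanari and Sen, [15]), and so do higher Lasserre bounds ([12]). In (1) the light items create a large random linear term, which determines most variables. The main task is to show that a gap survives however large this term is.

Section 2 reduces the problem to the items of weight $t$ and bounds its optimum. Section 3 proves the lower bounds. Section 4 gives the algorithm, and the last section compares the results with computational experience.

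## 2. PROPERTIES OF THE RANDOM PROBLEM.

We condition on the weights, and may assume that each weight occurs $n/R+o(n)$ times. Let $L$ be the set of items of weight below $t$, and $V$ the set of those of weight $t$. Put

$$N=|V|,\qquad k=\Big\lfloor\big(b-\sum_{j\in L}a_j\big)/t\Big\rfloor,\qquad K=|L|+k,\qquad s^2=t-1+\alpha .$$

Then $k/N\to\alpha$ and $K/N\to s^2$. A *standard solution* consists of $L$ and $k$ items of $V$. We identify the convex hull of the standard solutions with

$$\mathcal P=\Big\{y\in[0,1]^V;\ \sum y_i=k\Big\}.$$

Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=(c_{ij}-\mu)/(\omega\sqrt N)$ for $i<j$. With $|x|=\sum x_i$,

$$f(x)=\mu\binom{|x|}2+\frac{\omega\sqrt N}{2}\,x^TWx+\sum_i c_{ii}x_i. \tag{2}$$

Let $G$ be the restriction of $W$ to $V\times V$, and let $h_i=\sum_{j\in L}W_{ij}$ for $i\in V$. A standard solution has value $f_0+\omega\sqrt N\,H(x_V)+O(n)$, where $f_0$ is the same for all of them and

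$$H(x)=\langle h,x\rangle+\tfrac12x^TGx .$$

Let $H^*$ be the maximum of $H$ over the Boolean points of $\mathcal P$.

In the *Gaussian model* the $W_{ij}$ are replaced by independent $\mathcal N(0,1/N)$ variables. There we give $G$ an independent $\mathcal N(0,2/N)$ diagonal, which makes its law orthogonally invariant. This diagonal has norm $o(1)$, so it changes the objective values below by $o(N)$.

Norms are Euclidean or operator norms unless indicated, $G_A$ is the restriction of $G$ to $A\times A$, and $Z$ is an independent standard normal variable. Estimates of random quantities are meant whp. The first property follows from the usual tail bound for random matrices ([19, Section 4.4]) and a union bound over $A$.

**Property 1.** *In both models $\|W\|=O(1)$, and for all non-empty $A\subseteq V$*

$$\|G_A\|^2\le C_0\frac{|A|}N\log\frac{eN}{|A|},$$

*where $C_0$ depends only on the profit distribution.* ∎

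In particular $\|h\|=O(\sqrt N)$, and $H$ is $O(\sqrt N)$-Lipschitz on $[0,1]^V$. The next property is Lindeberg's method, as used by Chatterjee ([5]).

**Property 2.** *Let $\mathcal A$ be a deterministic set of arrays with entries in $[-1,1]$, having a $1/N$-net in the maximum norm of size at most $\exp(N^{6/5})$. Then $\sup_{A\in\mathcal A}\sum_{i<j}W_{ij}A_{ij}$ is within $o(N)$ of the same deterministic number in both models.*

*Proof.* Passing to the net costs $O(\sqrt N)$ in expectation. Replace the maximum by $\lambda^{-1}\log\sum_A\exp(\lambda\sum W_{ij}A_{ij})$ with $\lambda=N^{0.22}$, which costs at most $N^{0.98}$. The third partial derivatives of this function are $O(\lambda^2)$. Replacing the entries by Gaussian ones, one at a time, therefore changes its expectation by $O(n^2\lambda^2N^{-3/2})=o(N)$. In both models the supremum has variance $O(N)$, by the Efron-Stein inequality. ∎

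**Property 3.** *Let $\tilde E$ be any pseudo-solution of level 1 with mean $y$ and $\tilde Ef\ge f^*$. Then*

$$e:=\sum_{i\in L}(1-y_i)+\sum_{i\notin L\cup V}y_i=O(\sqrt n),\qquad\sum_{i\in V}y_i=k+O(\sqrt n),$$

*and $\tilde Ef\le f_0+\omega\sqrt N\,(\tilde EH+o(N))$.*

*Proof.* By (P2), $\tilde E|x|=k'$ and $\tilde E|x|^2=k'^2$. The matrix $\tilde Exx^T$ is positive semidefinite with trace at most $n$. So (2) gives $\tilde Ef=\mu\binom{k'}2+O(n^{3/2})$, and comparison with a standard solution gives $k'\ge K-O(\sqrt n)$. Since the weights are integers,

$$\sum_{i\in L}a_i+t(k'-|L|)+e\ \le\ \sum_i a_iy_i\ \le\ b\ <\ \sum_{i\in L}a_i+t(k+1).$$

Hence $e<t(K-k'+1)$. This yields $k'\le K$ and the first two claims.

Let $x'$ be $x$ with its coordinates outside $V$ set to their standard values. Then $\tilde E\|x-x'\|^2=e$. By (P1) the Cauchy-Schwarz inequality applies, and

$$|\tilde E(x-x')^TW(x+x')|\le2\|W\|\sqrt{en}=o(N).$$

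The last claim now follows from (2) and $k'\le K$. ∎

Apply this to evaluation at an optimal solution, and correct $O(\sqrt n)$ coordinates.

**Corollary 3.1.** $f^*=f_0+\omega\sqrt N\,(H^*+o(N))$. ∎

**Property 4.** *For every real $\theta$, $H^*\le N\big(E(\theta+sZ)^+-\theta\alpha+o(1)\big)$.*

*Proof.* By Property 2 and its variance estimate, it suffices to bound $EH^*$ in the Gaussian model. For Boolean $x,x'\in\mathcal P$ we have $\|x-x'\|^2=2(k-\langle x,x'\rangle)$, and

$$E\big(H(x)-H(x')\big)^2=\frac{|L|}N\|x-x'\|^2+\frac{k^2-\langle x,x'\rangle^2}N\le\frac KN\|x-x'\|^2 .$$

Let $g$ have independent $\mathcal N(0,K/N)$ coordinates. The Sudakov-Fernique inequality ([19, Section 7.2]) gives

$$EH^*\le E\max_x\langle g,x\rangle\le\sum_iE(\theta+g_i)^+-\theta k.\qquad∎$$

We next construct a good fractional point. Put $\sigma(p)=\sqrt{p(1-p)}$. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, non-decreasing and non-constant. Let $0<v<\alpha$ and $Y\sim\mathcal N(\theta,s^2-v)$. Call $(\psi,\theta,v)$ *admissible* if

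$$E\psi(Y)=\alpha,\qquad E\,\sigma(\psi(Y))^2=v,\qquad E\,\psi'(Y)^2<1. \tag{3}$$

For such a triple put $\chi=E\psi'(Y)$, $u=\Pr(0<\psi(Y)<1)$ and

$$\gamma=E[Y\psi(Y)]+\sqrt v\,E\sigma(\psi(Y))-E(Y+\sqrt v\,Z)^+ . \tag{4}$$

The number $\gamma$ will measure the gap between the bound and the optimum.

**Property 5.** (i) *There is always an admissible triple with $\gamma>0$.*

(ii) *Let $z$ be the $\alpha$-quantile of $Z$, let $\varphi=e^{-z^2/2}/(s\sqrt{2\pi})$, and let*

$$\psi(y)=\min\Big(1,\max\Big(0,\frac12+\frac y{2\varphi}\Big)\Big).$$

*For large $s$ this $\psi$ belongs to an admissible triple. As $s\to\infty$, uniformly for $\varepsilon\le\alpha\le1-\varepsilon$,*

$$u\sim2\varphi^2,\qquad\chi\sim\varphi,\qquad\gamma\sim\Big(\frac{\pi}{4\sqrt3}-\frac13\Big)\varphi^3>0.$$

*Proof.* (i) For $0<v\le\alpha$ take

$$\psi(y)=\frac12\Big(1+\frac y{\sqrt{y^2+v}}\Big),\qquad\text{so that}\qquad\sigma(\psi(y))^2=\frac v{4(y^2+v)} .$$

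The first equation of (3) defines $\theta$ as a bounded continuous function of $v$. As $v\to0$, the density of $Y$ near 0 stays bounded below, so $E\sigma(\psi(Y))^2/v\to\infty$. For every $v$ we have $E\sigma(\psi(Y))^2\le\alpha(1-\alpha)$. Hence the second equation has a solution $v<\alpha$. The third condition follows from

$$\psi'(y)^2=\frac{v^2}{4(y^2+v)^3}<\frac{\sigma(\psi(y))^2}v\qquad(y\ne0).$$

Finally $y\psi(y)+\sqrt v\,\sigma(\psi(y))=\frac12\big(y+\sqrt{y^2+v}\big)$. Therefore

$$\gamma=\tfrac12E\Big[\sqrt{Y^2+v}-|Y+\sqrt v\,Z|\Big],$$

which is positive by the strict Cauchy-Schwarz inequality, conditionally on $Y$.

(ii) The two equations of (3) are solved by the same continuity argument, since $E\sigma(\psi(Y))^2>0$ at $v=0$. We have $\theta/s\to z$. So on $[-\varphi,\varphi]$ the density of $Y+\sqrt{v'}Z$ is $(1+o(1))\varphi$ for all $0\le v'\le v$. Integration gives

$$u\sim2\varphi^2,\quad v\sim\frac{\varphi^2}3,\quad E\sigma(\psi(Y))\sim\frac{\pi\varphi^2}4,\quad\chi\sim\varphi,\quad E\psi'(Y)^2\to\frac12,$$

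and $E[Y^+-Y\psi(Y)]\sim\varphi^3/6$. The derivative of $E(Y+\sqrt{v'}Z)^+$ in $v'$ is half the density at 0. Hence $E(Y+\sqrt vZ)^+-EY^+\sim\varphi v/2\sim\varphi^3/6$. Substitute in (4). ∎

**Property 6.** *Let $(\psi,\theta,v)$ be admissible and $\delta>0$. In either model, a fixed number of multiplications by $G$ yields vectors $\hat Y$ and $p=\psi(\hat Y)$ such that the empirical distribution of the $\hat Y_i$ tends to the law of $Y$, and*

$$\|\theta\mathbf 1+h+Gp-\hat Y-\chi p\|\le\delta\sqrt N, \tag{5}$$

$$H(p)\ge N\big(E[(Y-\theta)\psi(Y)]-\delta\big). \tag{6}$$

*Proof.* We use Bolthausen's iteration ([2]). Put $q=\alpha-v=E\psi(Y)^2$. Let $\eta^0$ have independent $\mathcal N(0,q)$ coordinates, let $p^{-1}=0$, and set

$$p^j=\psi(\theta\mathbf 1+h+\eta^j),\qquad\eta^{j+1}=Gp^j-\chi p^{j-1}. \tag{7}$$

The vector $h$ is independent of $G$. Its coordinates are independent, uniformly subgaussian and asymptotically $\mathcal N(0,t-1)$.

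The state evolution theorem for Wigner matrices (Wang, Zhong and Fan, [20]) then gives the following. For fixed $j$, the joint empirical distribution of $(h,\eta^0,\ldots,\eta^j)$ converges, with all moments, to the law of centred Gaussian variables, which we denote by the same letters. In the limit $(\eta^1,\ldots,\eta^j)$ is independent of $(h,\eta^0)$, and $E\eta^{i+1}\eta^{l+1}=Ep^ip^l$. The theorem requires these covariance matrices to be non-singular. This holds by induction, since $p^j$ depends non-trivially on the part of $\eta^j$ which is independent of the earlier variables.

By induction each $\eta^j$ has variance $q$, so $\theta+h+\eta^j$ has the law of $Y$. Given $h$, expand $\psi(\theta+h+\cdot)$ in Hermite polynomials and use $1-\varrho^m\le m(1-\varrho)$ for the correlation $\varrho$ of $\eta^j$ and $\eta^{j+1}$. This gives

$$E(\eta^{j+2}-\eta^{j+1})^2=E(p^{j+1}-p^j)^2\le E\psi'(Y)^2\cdot E(\eta^{j+1}-\eta^j)^2 .$$

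By (3) these differences tend to 0. So (5) holds with $p=p^j$ and $\hat Y=\theta\mathbf 1+h+\eta^j$, for a large fixed $j$.

By (5), $H(p)/N$ is within $\delta/2+o(1)$ of $Ehp^j+\frac12E\eta^jp^j+\frac12\chi q$. Gaussian integration by parts gives $\chi q=E\eta^jp^j$, and (6) follows. ∎

## 3. PROPERTIES OF THE BOUNDS.

We begin with the flow bound. It can discard only very few standard solutions at a time.

**Property 7.** *If $B_0(F)\le f^*+O(n^{3/2})$, then $F$ contains at most $e^{o(n)}$ standard solutions.*

*Proof.* Let $y$ be their average, and $x^\tau$ its threshold vectors. The mean of $|x^\tau|$ is $K$, so (2) gives

$$B_0(F)\ge\mu\binom K2+\frac\mu2\operatorname{Var}|x^\tau|-O(n^{3/2}).$$

As $f^*\le\mu\binom K2+O(n^{3/2})$, the variance is $O(n^{3/2})$.

Let $\delta=n^{-1/8}$ and $I=\{i;\ \delta\le y_i\le1-\delta\}$. Comparing $\tau<\delta$ with $\tau>1-\delta$ shows that the variance is at least $\delta^2|I|^2$. Hence $|I|=O(n^{7/8})$. By subadditivity of entropy, the logarithm of the number of standard solutions in $F$ is at most $\sum_i\operatorname{Ent}(y_i)=o(n)$. ∎

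There are $\binom Nk$ standard solutions, whence:

**Corollary 7.1.** *Part* (a) *of the Theorem holds.* ∎

We turn to $B_r$. Let $d=\lceil N^{1/6}\rceil$. A family $w=(w_i)_{i\in V}$ of unit vectors in $\mathbb R^d$ is *incoherent* if the numbers $\rho_{ij}=\langle w_i,w_j\rangle$ satisfy $|\rho_{ij}|\le N^{-1/13}$ for $i\ne j$. For $y\in[0,1]^V$ put $\xi_i(y)=(y_i,\ \sigma(y_i)w_i)\in\mathbb R^{1+d}$ and

$$\Psi(y,w)=\langle h,y\rangle+\frac12\sum_{i,j}G_{ij}\langle\xi_i(y),\xi_j(y)\rangle=H(y)+\frac12\sum_{i,j}G_{ij}\,\sigma(y_i)\sigma(y_j)\rho_{ij}.$$

This is the expected value $H$ would have for Boolean variables with means $y_i$ and correlations $\rho_{ij}$. We show first that $\Psi$ can exceed $H^*$, and then that pseudo-solutions nearly attain it.

**Property 8.** *Given an admissible triple with $\gamma>0$, there are whp a point $p\in\mathcal P$ with at most $2uN$ fractional coordinates and an incoherent $w$ such that $\Psi(p,w)\ge H^*+\frac34\gamma N$.*

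*Proof.* The pairs $(p,w)$ in question form a deterministic set. The function $\Psi$ is linear in $W$, with coefficients in $[-1,1]$. Discretizing the vectors $\xi_i$ gives a net of size $\exp(O(Nd\log N))$, so Property 2 applies. By Property 4 and (4), it is enough to find, in the Gaussian model, a pair with

$$\Psi(p,w)\ge N\big(E[(Y-\theta)\psi(Y)]+\sqrt v\,E\sigma(\psi(Y))-\gamma/8\big). \tag{8}$$

Take $p$ from Property 6 with $\delta=\gamma/20$. Let $\Gamma$ be the diagonal matrix with entries $\sigma(p_i)/\sqrt v$. Then

$$\frac{\operatorname{tr}\Gamma^2}N\to1,\qquad\frac{\operatorname{tr}\Gamma}N\to\bar g:=\frac{E\sigma(\psi(Y))}{\sqrt v}.$$

We use Gaussian conditioning as in [2]. Suppose $G$ has been applied to adaptively chosen vectors spanning a space $\mathcal E$. By orthogonal invariance, the compression of $G$ to $\mathcal E^\perp$ is still a fresh Gaussian matrix. Suppose we next apply $G$ to an $N\times d$ matrix $O$ with orthonormal columns in $\mathcal E^\perp$. Then $\|O^TGO\|=o(1)$. Moreover, orthogonally to $\mathcal E$ and $O$, the matrix $GO$ agrees with a matrix $X$ of independent $\mathcal N(0,1/N)$ entries which is independent of the past. (The remaining components of $X$ are drawn afresh.)

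For such an $X$, and matrices $A$ ($N\times N$) and $A'$ ($N\times O(d)$) of bounded norm determined by the past,

$$\|X^TAX-N^{-1}(\operatorname{tr}A)I\|=o(1),\qquad\|X^TA'\|=o(1). \tag{9}$$

Indeed, both squared Frobenius norms have expectation $O(d^2/N)$.

Start with $\mathcal E$ spanned by the vectors used in (7), and with an independent matrix $X_0$ of this kind. Fix an integer $\ell$. For $j=1,\ldots,\ell$, project $\Gamma X_{j-1}$ on $\mathcal E^\perp$ and let $O_j$ be the orthonormal polar factor of the result. Apply $G$ to $O_j$, obtaining $X_j$, and add the columns of $O_j$ to $\mathcal E$.

By (9), $O_j=\Gamma X_{j-1}+o(1)$ in norm. Hence, for $i>j$,

$$O_i^TGO_j=O_i^TX_j=X_{i-1}^T\Gamma X_j+o(1).$$

This is $\bar gI+o(1)$ if $i=j+1$, and $o(1)$ otherwise. So $X=(X_0+\cdots+X_{\ell-1})/\sqrt\ell$ satisfies

$$X^T\Gamma G\Gamma X=2(1-1/\ell)\,\bar g\,I+o(1).$$

The entries of $X$ are independent $\mathcal N(0,1/N)$ variables. Thus its rows all have squared length $(1+o(1))d/N$. The normalized rows $w_i$ satisfy $|\rho_{ij}|=O(\sqrt{(\log N)/d})$ for $i\ne j$, so $w$ is incoherent. Taking traces,

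$$\frac12\sum_{i,j}G_{ij}\sigma(p_i)\sigma(p_j)\rho_{ij}=\frac{vN}{2d}\operatorname{tr}(X^T\Gamma G\Gamma X)+o(N)=N\big((1-1/\ell)\,v\bar g+o(1)\big).$$

With (6) this gives (8), with room to spare, when $\ell$ is large.

Finally, $p$ has $uN+o(N)$ fractional coordinates and $\sum p_i=k+o(N)$. Changing $o(N)$ coordinates puts $p$ in $\mathcal P$ and changes $\Psi$ by $o(N)$. ∎

**Property 9.** *Fix $0<\delta<1/2$ and let $r=\lfloor n^{1/30}\rfloor$. For every $y\in\mathcal P$ and every incoherent $w$, there is a pseudo-solution of level $r$ with mean $y$ and*

$$\tilde Ef\ge f_0+\omega\sqrt N\,\big(\Psi(y,w)-C_1\sqrt\delta\,N\big),$$

*where $C_1$ depends only on $C_0$.*

*Proof.* Variables outside $V$ receive their standard values. Write $\sigma_i=\sigma(y_i)$ and $I=\{i\in V;\ \delta\le y_i\le1-\delta\}$. If $|I|<\delta N$, take any probability distribution on standard solutions with mean $y$, put $I'=\emptyset$, and go to the last step. Otherwise choose $D\subseteq I$ with $|D|=\lceil\delta N\rceil$, and put $I'=I\setminus D$. The variables of $I'$ will carry the correlations, and those of $D$ will restore the cardinality.

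*Definition.* Let the $x_i$, $i\in V\setminus D$, be independent Boolean variables with means $y_i$. Put

$$z_i=\frac{x_i-y_i}{\sigma_i}\ \ (i\in I'),\qquad Q=\sum_{i<j\ \text{in}\ I'}\rho_{ij}z_iz_j,\qquad m=k-\sum_{i\in V\setminus D}x_i .$$

Weighting by $1+Q$ preserves the total mass, the means and the variances. It creates the covariances $\sigma_i\sigma_j\rho_{ij}$ within $I'$, and no others. The resulting covariance matrix is positive semidefinite.

The mean of $m$ is $\bar m=\sum_{j\in D}y_j\ge\delta^2N$. Choose an integer $M$ with $1-\delta\le\bar m/M\le1-\delta/2$. The numbers $y_jM/\bar m$, $j\in D$, lie in $[0,1]$ and sum to $M$. So they are the inclusion probabilities of a random $M$-subset $T$ of $D$, which we draw independently.

Given $T$ and $m$, let $E_m$ assign to $\prod_{j\in S}x_j$, for $S\subseteq D$, the value $(m)_{|S|}/(M)_{|S|}$ if $S\subseteq T$, and 0 otherwise. Here $(m)_a$ is a falling factorial; this is Grigoriev's functional ([13]). For $0\le m\le M$ it is the expectation over a uniform $m$-subset of $T$. The following identities are polynomial in $m$, of degree below $M$, and so hold for all $m$:

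- $E_m\big[J\,(\sum_{j\in D}x_j-m)\big]=0$ for products $J$ of at most $r$ literals;
- a product of $a$ positive and $a'$ negative literals on distinct variables of $T$ has value $P(m)/(M)_{a+a'}$, where $P(m)=(m)_a(M-m)_{a'}$;
- for affine $g$, $E_mg$ is affine in the variables of $V\setminus D$, and $E_m[g^2]-(E_mg)^2$ equals $m(M-m)$ times a non-negative number depending only on $g$ and $T$.

Define $\tilde E\phi=E[(1+Q)\,E_m\phi]$. Its mean is $y$, and it satisfies the cardinality equation multiplied by any $J$.

*Positivity.* We claim that every product of at most $r+1$ literals has non-negative value. Condition on $T$ and on the values of a set $S\subseteq V\setminus D$ of at most $r+1$ variables. We must show that $E[(1+Q)P(m)]\ge0$ when $a+a'\le r+1$.

At $\bar m$ every linear factor of $P$ is positive and of order $N$. Normalize $P$ so that $P(\bar m)=1$, and put $\Theta=\exp(Cr|m-\bar m|/N)$, with $C$ depending on $\delta$. Then

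$$|P-1|\le\Theta-1,\qquad|P'|\le(Cr/N)\,\Theta,\qquad|P''|\le(Cr/N)^2\,\Theta .$$

Under the conditioning, $m-\bar m$ is a sum of at most $N$ independent bounded variables and has mean $O(r)$. Since $r=o(\sqrt N)$, Hoeffding's inequality gives $E\Theta=1+o(1)$. So $EP=1+o(1)$.

For $j\notin S$ we have $E[z_j\phi(x_j)]=\sigma_j(\phi(1)-\phi(0))$, and always $|z_j|\le\delta^{-1/2}$. Thus $E[z_iz_jP]$ is $O(1)$, $O(r/N)$ or $O(r^2/N^2)$ according as two, one or none of $i,j$ lie in $S$. Summing over all pairs gives $|E[QP]|=O(r^2N^{-1/13})=o(1)$. This proves the claim.

*Conditions (P1) and (P2).* Condition (P1) follows from the third identity, since the covariance matrix above is semidefinite and $E[(1+Q)m(M-m)]\ge0$. If $\tilde EJ>0$, the point $\tilde E[Jx]/\tilde EJ$ lies in $\mathcal P$, so it is a convex combination of standard solutions. If $\tilde EJ=0$, then $\tilde E[Jx]=0$. Hence (P2) holds with $k'=K$.

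*Value.* The covariance matrix of $\tilde E$ and the matrix $(\sigma_i\sigma_j\rho_{ij})$ are both positive semidefinite with diagonal $(\sigma_i^2)$. They agree on $I'\times I'$, and $\sum_{i\notin I'}\sigma_i^2\le2\delta N$. By the Cauchy-Schwarz inequality, the entries of either matrix outside $I'\times I'$ contribute $O(\|G\|\sqrt\delta\,N)$ to its inner product with $G$. So $\tilde EH\ge\Psi(y,w)-O(\|G\|\sqrt\delta\,N)$, and (2) completes the proof. ∎

It remains to show that branching cannot remove the gap cheaply. The reason is that some set of any small cover has, in its convex hull, a point close to $p$.

**Property 10.** *Given an admissible triple with $\gamma>0$, whp every cover of the standard solutions by $S$ sets $F$ with $B_r(F)\le f^*+o(n^{3/2})$, where $r\le n^{1/30}$, satisfies*

$$\log(2NS)\ge\frac{\gamma^2N}{64\,C_0\,u^2\log(e/u)} .$$

*Proof.* Take $p$ and $w$ from Property 8, and let $U$ be the set of fractional coordinates of $p$. For $y$ agreeing with $p$ outside $U$,

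$$\Psi(y,w)=\text{const}+\langle h',y\rangle+\frac12\sum_{i,j\in U}G_{ij}\langle\xi_i(y),\xi_j(y)\rangle, \tag{10}$$

where $\|h'\|=O(\sqrt N)$.

Draw $x\in\{0,1\}^V$ with independent coordinates of means $p_i$. An integer mean of a sum of independent Boolean variables is also its mode ([7]), so $\Pr(|x|=k)\ge1/(N+1)$. By Hoeffding's inequality, the event

$$\Omega=\{\,|x|=k\ \text{ and }\ \langle h',x-p\rangle\ge-N^{3/4}\,\}$$

has probability at least $1/(2N)$. Hence some $F$ of the cover has $\Pr(F\cap\Omega)\ge1/(2NS)$.

Let $y$ be the conditional mean of $x$ on $F\cap\Omega$. Then $y\in\mathcal P\cap\operatorname{conv}F$, it agrees with $p$ outside $U$, and $\langle h',y-p\rangle\ge-N^{3/4}$.

Let $\mathrm{KL}$ denote the relative entropy of two Boolean laws. Relative entropy with respect to a product measure is at least the sum of those of the marginals, so

$$\sum_{i\in U}\mathrm{KL}(y_i,p_i)\le\log(2NS).$$

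Put $\pi_i=\sqrt{y_ip_i}+\sqrt{(1-y_i)(1-p_i)}$. Direct expansion and Jensen's inequality give

$$\|\xi_i(y)-\xi_i(p)\|^2=1-\pi_i^2\le-2\log\pi_i\le\mathrm{KL}(y_i,p_i).$$

As all $\xi_i$ have length at most 1, (10) yields

$$\Psi(p,w)-\Psi(y,w)\le N^{3/4}+\|G_U\|\sqrt{|U|\log(2NS)} .$$

On the other hand, apply Property 9 with $C_1\sqrt\delta\le\gamma/4$. The hypothesis on $F$ and Corollary 3.1 give $\Psi(y,w)\le H^*+\gamma N/4+o(N)$. By Property 8, the last term of the display is then at least $\gamma N/4$. Since $|U|\le2uN$, Property 1 gives $\|G_U\|^2\le2C_0u\log(e/u)$, and the result follows. ∎

**Corollary 10.1.** *Part* (b) *of the Theorem and the lower bound of part* (c) *hold.*

*Proof.* For (b) use Property 5(i). In (c), $\beta\ge\varepsilon$ implies that $s^2$ is of order $R$. Property 5(ii) then gives $u$ of order $R^{-1}$ and $\gamma$ of order $R^{-3/2}$, while $N\sim n/R$. ∎

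## 4. ALGORITHM.

We assume the hypotheses of part (c) and use the triple of Property 5(ii). Put

$$\Lambda=\frac{C_2\log^2s}{s},\qquad\Delta=\Big\lceil\frac{103\,\Lambda N}s\Big\rceil,$$

where $C_2$ is a large constant depending only on $C_0$. In particular $\Lambda\ge\max(\varphi,\chi)$. The algorithm uses one local branching constraint, in the sense of Fischetti and Lodi ([10]).

ALGORITHM 1.

a) *Centre.* Compute $\hat Y$ and $p$ by (7), with $\delta=\Lambda^2/s$ in Property 6. Let $x^0$ consist of $L$ and the items of $V$ with $\hat Y_i>0$.

b) *Enumeration.* Examine all feasible solutions within Hamming distance $\Delta$ of $x^0$. Let $f_{opt}$ be the best value found.

c) *Bounding.* For each $k'=0,\ldots,n$, maximize $\tilde Ef$ subject to $\tilde E1=1$, (P1) and, with $y=\tilde Ex$,

$$\tilde E|x|=k',\qquad\tilde E|x|^2=k'^2,\qquad\sum a_jy_j\le b,\qquad\|y-x^0\|_1\ge\Delta+1 .$$

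The last constraint is linear on the unit cube, so this is a semidefinite program of polynomial size.

d) *Optimality test.* If no value in c) exceeds $f_{opt}$, end. Otherwise examine all remaining solutions.

The answer is always optimal.

**Property 11.** *Whp Algorithm 1 ends without examining the remaining solutions.*

*Proof.* The density of $Y$ is below $1/s$. So for each fixed $a>0$, at most $2aN/s$ indices have $|\hat Y_i|\le a$. We first show that

$$\zeta^TG\zeta\le\sum_i(|\hat Y_i|+\Lambda)\,\zeta_i^2\qquad\text{for all }\zeta\in\mathbb R^V. \tag{11}$$

Let $\ell=\lceil\log_2s^2\rceil$. Put $U_j=\{i;\ |\hat Y_i|\le2^j/s\}$ for $0\le j<\ell$, with $U_\ell=V$ and $U_{-1}=\emptyset$. Then $|U_j|\le2^{j+1}N/s^2$, and Property 1 gives $\|G_{U_j}\|^2\le6C_0\,2^js^{-2}\log s$. If $\zeta^j$ is the part of $\zeta$ on $U_j\setminus U_{j-1}$, then

$$\zeta^TG\zeta\le\sum_{j=0}^\ell2\|G_{U_j}\|\,\|\zeta^j\|\,\|\zeta\|\le\sum_{j=0}^\ell\Big(\frac{2^{j-1}}s\|\zeta^j\|^2+\frac{12C_0\log s}{s}\|\zeta\|^2\Big).$$

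For $j\ge1$ we have $|\hat Y_i|>2^{j-1}/s$ on the support of $\zeta^j$. So (11) holds when $C_2$ is large.

Now let $\tilde E$ satisfy the constraints of c) other than the last, and suppose $\tilde Ef\ge f^*$. The proof of Property 3 uses only these constraints. With Corollary 3.1 it gives $\tilde EH\ge H^*-o(N)$. Rounding the coordinates of $p$ independently, and then correcting $o(N)$ of them, shows that $H^*\ge H(p)-o(N)$.

Expand $H$ around $p$, and use (5), (11) and $\sum_{i\in V}(y_i-p_i)=o(N)$. We obtain

$$-\delta N-o(N)\le\sum_{i\in V}\Big[(\hat Y_i+\chi p_i)(y_i-p_i)+\tfrac12(|\hat Y_i|+\Lambda)\,\tilde E(x_i-p_i)^2\Big].$$

Let $A=\{i;\ |\hat Y_i|\le5\Lambda\}$, so that $|A|\le10\Lambda N/s$. Each term with $i\in A$ is at most $9\Lambda$. For $i\notin A$ we have $p_i=x_i^0$ and $\tilde E(x_i-p_i)^2=|y_i-x_i^0|$, so the term is at most $-\Lambda|y_i-x_i^0|$. Therefore

$$\sum_{i\in V\setminus A}|y_i-x_i^0|\le\frac{92\,\Lambda N}s .$$

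Adding $|A|$, and the $O(\sqrt n)$ which Property 3 gives for the items outside $V$, we get $\|y-x^0\|_1\le\Delta$.

So no feasible point of the programs in c) has value $f^*$ or more. Taking for $\tilde E$ the evaluation at an optimal solution shows that this solution is examined in b). Hence $f_{opt}=f^*$ and the test in d) succeeds. ∎

**Corollary 11.1.** *The upper bound of part* (c) *of the Theorem holds.*

*Proof.* The feasible solutions at distance more than $\Delta$ from $x^0$ form one set with $B_1\le f^*$. Each other feasible solution $x$ forms a set with $B_1(\{x\})=f(x)$. There are at most $(en/\Delta)^\Delta$ of these, and $\Delta$ is of order $nR^{-2}\log^2R$. ∎

## 5. COMPARISON WITH COMPUTATIONAL EXPERIENCE.

In [4] the capacity is uniform between 50 and $\sum a_j$, which amounts to drawing $\beta$ uniformly. Part (b) applies for almost every $\beta$. By dominated convergence, for this generator with integer weights and for any sequence $e_n=o(n)$, we have $S_r\ge\exp(e_n)$ whp for all $r\le n^{1/30}$.

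The flow bound is reported in [4] to be about 4% above the optimum. Such a gap does not vanish as $n$ grows. By Property 8 of [4], the bound is at least $(\beta+o(1))\mu n^2/2$, whereas $f^*\sim\mu K^2/2$. Since $\beta R(R+1)\ge s^2(s^2+1)$, their ratio is asymptotically at least

$$\frac{\beta R^2}{s^4}\ \ge\ \frac{1+s^{-2}}{1+R^{-1}}\ >\ 1 .$$

For $R=50$ and $\beta=1/4$ this is about 1.02.

Problems with up to 1500 variables have been solved exactly after intensive variable fixing ([16]). Our results are asymptotic and give no useful numerical bound at such sizes. They do show that the exponent decreases quickly with the number of distinct weights. They also separate the bounds. Under the hypotheses of (c), the flow bound needs an exponent of order at least $n/R$. One semidefinite level reaches $n/R^2$ up to logarithmic factors in $R$, and $n^{1/30}$ Sherali-Adams levels can improve only these factors.

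Finally, the Theorem concerns a class of methods and not all algorithms. It does not cover dominance rules, higher levels of the Lasserre hierarchy, products of literals with general branching inequalities, or further cuts and branching in the variables $x_ix_j$. Whether any of these can solve the standard problems in subexponential time remains open.
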